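# Lower Bounds for Second Order Corrections in Sequential Quadratic Programming with a Large L₁ Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The number of damped iterations of a sequential quadratic programming algorithm that searches along a corrected arc is studied as a function of the penalty parameter μ. The analysis holds near a nondegenerate solution whose Lagrangian Hessian is positive definite, with Hessian approximations that are exact at the solution. For the projection technique recommended by Coope, the worst case is of order $\mu^{1/3}$ on his test problems, $\mu^{1/2}$ for quadratic constraints and $\mu$ in general. Each order is attained on a convex problem from an open set of starting points.

For $m$ equality constraints, the best possible order is found over all smooth, memoryless techniques that are independent of μ and use derivatives up to order $s$ at the iterate and $J\le m/2$ further evaluations per trial point. It is $\mu^{1/(s(J+1))}$, the lower bound holding from a feasible start. Derivatives at a bounded number of points away from the iterate, such as the end of the full step, do not improve it.

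**Key Words:** Maratos effect, second order correction, L₁ exact penalty function, lower bounds.

**Abbreviated title:** Lower Bounds for Second Order Corrections.

## 1. Introduction

We consider two forms of the nonlinear programming problem,

$$\text{NLP:}\quad \text{minimize } f(x),\ x\in\mathbf R^n,\quad\text{subject to } c(x)\le 0\quad\text{or subject to } c(x)=0,$$

where $c=(c_1,\dots,c_m)^T$, $1\le m<n$, and all functions are smooth ($C^\infty$). The constraint violation is $v=\sum c_i^+$ for the inequality problem and $v=\sum|c_i|$ for the equality problem. The L₁ exact penalty function is $P=f+\mu v$.

At the iterate $x$, a sequential quadratic programming (SQP) algorithm finds the solution $d$ and multiplier vector $\lambda$ of

$$\text{QP}(x):\quad \text{minimize } \tfrac12 d^TH(x)d+d^T\nabla f\quad\text{subject to } c+C^Td\le0\ \ (\text{or }=0),$$

where $C=[\nabla c_1,\dots,\nabla c_m]$. It then forms an arc $q(x,\alpha)=\alpha d+O(\alpha^2)$. The *trial points* are $x+d$, which has steplength $\alpha=1$, followed by $x+q(x,\alpha)$ for $\alpha=1,\beta,\beta^2,\dots$. The next iterate is the first trial point $y$ for which

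$$P(y)\le P(x)+\rho\alpha\Delta,\qquad \Delta=d^T\nabla f-\mu v(x).\tag{1.1}$$

Here $0<\beta<1$ and $0<\rho<\frac12$. An iteration is *damped* if its steplength is less than one, and $N$ denotes the total number of damped iterations.

When $q=\alpha d$, the unit step may be refused arbitrarily close to a solution, as Maratos [12] discovered. Coope [5] showed that moderate penalty parameters prevent this on convex problems. For large parameters he recommended the arc

$$q=\alpha d+\alpha^2\delta,\qquad \delta=-Yc(x+d),\qquad Y=H^{-1}C(C^TH^{-1}C)^{-1},\tag{1.2}$$

to be used whenever $x+d$ reduces the Lagrangian. It is a weighted form of the corrections in [4,10,13] and is related to that of Fletcher [8]. On Maratos' example with $\mu=100$ and $\mu=1000$, the correction reduced the iteration counts from 142 and 1244 to 4 and 7. Coope expected still larger savings from gradients at $x+d$, as in Fukushima [9], or from a second SQP step.

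We ask how large such savings can be. The classical theory shows that, for fixed μ, the unit step is eventually accepted, but it does not say how long this takes. Complexity analyses such as [6,7] give upper bounds in terms of the required accuracy. Brooks [1] has tested higher order arcs numerically in narrow least squares valleys. We know of no earlier lower bound in μ for corrected arcs.

Section 2 relates $N$ to the order of contact between the arc and the constraints. Section 3 treats the arc (1.2). Its success in [5] reflects a special property of the test problems: on a generic strongly convex problem with at least two degrees of freedom, $N$ is proportional to μ for an open set of starting points. Section 4 finds the best possible growth rate for equality constraints over a wide class of memoryless techniques.

## 2. The Order of Contact

Let $L=f+\lambda^Tc$. We assume that $x^*$ is a *regular solution*, that is, a Kuhn-Tucker point at which

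i) all the constraints are active and their gradients are linearly independent;

ii) the multipliers $\lambda_i^*$ are positive, in the inequality case;

iii) $\nabla^2L(x^*,\lambda^*)$ is positive definite.

Inactive constraints could be added without affecting the iterations near $x^*$. We also assume that $H(x)$ is smooth and that $H(x^*)=\nabla^2L(x^*,\lambda^*)$. This allows the constant matrix used for the tables of [5], and also

$$H(x)=\nabla^2L(x,\hat\lambda),\qquad \hat\lambda=\arg\min_\lambda\|\nabla f+C\lambda\|.\tag{2.1}$$

It is standard that near $x^*$ the solution of QP$(x)$ is given by

$$Hd+\nabla f+C\lambda=0,\qquad c+C^Td=0,\tag{2.2}$$

and that, with $e=x-x^*$, we have $d=-e+O(\|e\|^2)$ and $\lambda=\lambda^*+O(\|e\|)$. Hence

$$L(x+d,\lambda)-L(x,\lambda)=-\tfrac12d^THd+O(\|d\|^3),$$

so Coope's Lagrangian test always permits the correction near $x^*$. Equations (2.2) also give

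$$-\Delta=d^THd+S,\qquad S=\mu v-\lambda^Tc,\tag{2.3}$$

and $S\ge\frac12\mu v$ when $\mu\ge2\|\lambda\|_\infty$.

The letters $K$ and $\gamma$ denote positive constants that are independent of μ and may change from line to line.

**Theorem 2.1**

Let $p\ge2$ be an integer and let $\ell=\max(3,p)$. Suppose that, uniformly for $x$ near $x^*$ and $0\le\alpha\le1$,

$$q=\alpha d+O(\alpha^2\|d\|^2),\qquad c(x+q)=(1-\alpha)c(x)+O(\alpha^2\|d\|^3),\tag{2.4}$$

$$v(x+q)\le(1-\alpha+K\alpha\|d\|)\,v(x)+K\alpha^p\|d\|^\ell.\tag{2.5}$$

Then there are $r_0,\mu_0>0$ such that, whenever $\|x^0-x^*\|\le r_0$ and $\mu\ge\mu_0$,

$$N\le K\left(\mu\|x^0-x^*\|^{\ell-2}\right)^{1/(p-1)}.$$

Moreover, $\|e^k\|$ decreases at every iteration, and $\|e^{k+1}\|\le K\|e^k\|^2$ at every undamped iteration.

**Proof:**

Each trial point has error $(1-\alpha)e+O(\alpha\|e\|^2)$. For small $r_0$ this proves the last assertion, and it gives

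$$\|e^{k+1}\|\le(1-\tfrac12\alpha_k)\|e^k\|,\tag{2.6}$$

where $\alpha_k$ is the accepted steplength.

We expand $L(\cdot,\lambda)$ about $x$, using $\nabla L=-Hd$ and $\nabla^2L=H+O(\|d\|)$, and subtract the change in $\lambda^Tc$. By (2.4),

$$f(x+q)-f(x)=-(\alpha-\tfrac12\alpha^2)\,d^THd+\alpha\lambda^Tc+O(\alpha^2\|d\|^3).\tag{2.7}$$

Adding μ times the change in $v$, and using (2.3) and (2.5), we obtain

$$P(x+q)-P(x)\le-\alpha(\tfrac12-K\|d\|)\,|\Delta|+K\mu\alpha^p\|d\|^\ell.$$

Since $\rho<\frac12$ and $|\Delta|\ge\gamma\|d\|^2$, the test (1.1) holds whenever $\mu\alpha^{p-1}\|e\|^{\ell-2}\le\gamma$.

At a damped iteration the steplength $\alpha_k/\beta$ was refused. With $\nu=(\ell-2)/(p-1)\in(0,1]$, it follows that

$$1\le K\mu^{1/(p-1)}\alpha_k\|e^k\|^\nu\le K\mu^{1/(p-1)}\left(\|e^k\|^\nu-\|e^{k+1}\|^\nu\right),$$

where the second inequality comes from (2.6). Summing over the damped iterations completes the proof. □

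Thus accuracy ε is reached in $N+O(\log\log(1/\varepsilon))$ iterations. Note that (2.4) implies (2.5) when $p=2$.

The next theorem gives a lower bound of the same order. The iterates must keep their violation below $K/\mu$. The violations created by successive steps all have the same sign, so they accumulate.

**Theorem 2.2**

Let $\bar x$ be a feasible point with $d(\bar x)\ne0$, and let $p\ge2$. Suppose that near $\bar x$ the matrix $C$ has full rank, $H$ is positive definite, (2.2) holds, and $q$ is smooth in $(x,\alpha)$ for $0\le\alpha\le1$. Suppose that every trial point from $\bar x$ is infeasible, and that one of the following holds with a continuous function $E$.

(E) The constraints are equalities, $E(\bar x,0)\neq0$, and for all feasible $x$ near $\bar x$,
$$c_1(x+q)=\alpha^pE(x,\alpha).$$

(I) The constraints are inequalities, $c_1$ is the only one that vanishes at $\bar x$, $E(\bar x,0)>0$, and for all $x$ near $\bar x$,
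$$c_1(x+q)=(1-\alpha\theta)\,c_1(x)+\alpha^pE(x,\alpha),\qquad 0\le\theta=\theta(x,\alpha)\le1.$$

Then $N\ge\gamma\mu^{1/(p-1)}$ for all large μ. This holds for $x^0=\bar x$ in case (E), and for every feasible $x^0$ in a fixed neighbourhood of $\bar x$ in case (I).

**Proof:**

In case (E) we change the sign of $c_1$ if necessary, so that $E(\bar x,0)>0$. Choose $\bar\alpha\in(0,\frac12]$ and $\kappa>0$ such that $E\ge\kappa$ for $\alpha\le\bar\alpha$ and $x$ near $\bar x$.

In case (I) we take $\bar\alpha$ small enough for two further properties to hold when $\alpha\le\bar\alpha$ and $x$ is near $\bar x$. First, $c_2,\dots,c_m$ are negative at $x+q$. Second, (1.1) holds whenever $x$ and $x+q$ are both feasible. This can be arranged because $d^T\nabla f\le-d^THd<0$ at feasible points.

Only finitely many trial points have $\alpha>\bar\alpha$. Their violations are therefore bounded away from zero for $x$ in a small closed ball $B$, with centre $\bar x$ and radius $R$.

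Let μ be large and suppose that $x^0,\dots,x^k\in B$. By (2.3), $P(x^j)\le P(x^0)=f(x^0)$ for $j\le k+1$. The trial points from $B$ form a bounded set, so

$$v(x^j)\le K/\mu,\qquad j\le k+1.\tag{2.8}$$

Hence $\alpha_k\le\bar\alpha$, and iteration $k$ is damped. Writing $w_k=c_1(x^k)$, we claim that

$$w_{k+1}\ge w_k+\kappa\alpha_k^p-K\alpha_k/\mu.\tag{2.9}$$

In case (I) this is immediate from (2.8). In case (E) the function $[c_1(x+q)-c_1(x)]/\alpha$ is smooth, and it is at least $\kappa\alpha^{p-1}$ at feasible points. Since $x^k$ is within $Kv(x^k)$ of a feasible point, (2.9) follows again.

Next we find an index $k_0$ with $w_{k_0}\ge-1/\mu$ such that $x^0,\dots,x^{k_0}$ are all within $R/2$ of $\bar x$. In case (E) we take $k_0=0$.

In case (I), consider an iteration with $w_k<-1/\mu$, and let $\alpha'=\alpha_k/\beta$. If $\alpha'\le\bar\alpha$, then the point refused at $\alpha'$ violates $c_1$, so $\frac12|w_k|\le K(\alpha')^p$. If $\alpha'>\bar\alpha$, the same inequality holds because $c_1$ is bounded on $B$. Therefore

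$$w_{k+1}\ge w_k+\kappa\alpha_k^p\ge(1-\gamma)\,w_k$$

for some $\gamma\in(0,1)$. Also, by (2.8),

$$\kappa\alpha_k^p\le w_{k+1}-w_k\le K/\mu+|w_k|\le K|w_k|.$$

So, for as long as $w_k<-1/\mu$, the numbers $|w_k|$ decrease geometrically and the steplengths sum to at most $K|w_0|^{1/p}$. Since $\|q\|\le K\alpha$, induction shows that these iterations stay within $R/2$ of $\bar x$ when $x^0$ is close enough to $\bar x$. This gives $k_0$.

Finally, fix $T>0$ so small that steps whose steplengths sum to at most $T$ move a distance of at most $R/2$. Let $k_1$ be the first index with $\sum_{k_0\le k<k_1}\alpha_k\ge T$. If there is none, then $N=\infty$. Otherwise all the iterations before $k_1$ start in $B$ and are damped. Summing (2.9) gives

$$\kappa\sum_{k_0\le k<k_1}\alpha_k^p\le w_{k_1}-w_{k_0}+K(T+1)/\mu\le K/\mu.$$

By Hölder's inequality, $T^p\le(k_1-k_0)^{p-1}K/\mu$, which is the required bound. □

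For the uncorrected step on a circle, the theorem applies with $p=2$ and gives $N\ge\gamma\mu$. This agrees with the counts 142 and 1244.

## 3. The Projection Technique

We say that the algorithm has *exponent* $a$ on a problem if both of the following hold.

* $N\le K\mu^a$ for all $x^0$ near $x^*$ and all large μ.
* Every neighbourhood of $x^*$ contains a feasible $x^0$ for which $N\ge\gamma\mu^a$ for all large μ. For the inequality problem we require a nonempty open set of such points. The constant $\gamma$ may depend on $x^0$.

Let $G_i=\nabla^2c_i$, and let a star denote evaluation at $x^*$. On the tangent space $\mathcal T=\{u:C^{*T}u=0\}$ we define

$$h(u)=-\tfrac12Y^*\left(u^TG_i^*u\right)_{i=1}^m,\qquad b(u)=u^TG_1^*h(u),\qquad \tau(u)=\nabla^3c_1(x^*)[u,u,u].$$

**Theorem 3.1**

Let the arc be given by (1.2).

(a) Near $x^*$ we always have $N\le K\mu$. The exponent is $1$ if some $u\in\mathcal T$ satisfies
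$$u^TG_1^*u>0,\qquad b(u)>0,\qquad\tau(u)<0.\tag{3.1}$$

(b) If all the constraints are quadratic, then $N\le K\mu^{1/2}$ near $x^*$. The exponent is $\frac12$ if some $u\in\mathcal T$ satisfies the first two inequalities of (3.1).

(c) If $m=1$, $c_1$ is quadratic with positive definite Hessian $G$, and $H(x)$ is a multiple of $G$ for every $x$, then the exponent is $\frac13$.

**Proof:**

We have $\delta=O(\|d\|^2)$ and

$$\delta^T\nabla c_i=-c_i(x+d)=-\tfrac12d^TG_id-\tfrac16\nabla^3c_i[d,d,d]+O(\|d\|^4).$$

A Taylor expansion therefore gives

$$c_i(x+q)=(1-\alpha)c_i+\alpha^2\left\{-\tfrac16(1-\alpha)\nabla^3c_i[d,d,d]+\alpha\,d^TG_i\delta+O(\|d\|^4)\right\}.\tag{3.2}$$

Thus (2.4) holds, and Theorem 2.1 with $p=2$ gives the upper bound in (a).

For small $r>0$, the implicit function theorem provides a point $\bar x=x^*-ru+O(r^2)$ with $c_1(\bar x)=0$, at which the other constraints equal $0$ (equality problem) or $-r^2$ (inequality problem). At this point $d=ru+O(r^2)$ and $\delta=r^2h(u)+O(r^3)$. Hence

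$$c_1(\bar x+d)=\tfrac12r^2u^TG_1^*u+O(r^3)>0.$$

For $i=1$ the expression in braces in (3.2) is

$$r^3\left\{-\tfrac16(1-\alpha)\tau(u)+\alpha b(u)\right\}+O(r^4),$$

which by (3.1) is positive on $[0,1]$ for small $r$. So every trial point is infeasible, and Theorem 2.2 applies with $p=2$ and $\theta=1$.

For quadratic constraints, (3.2) is replaced by the identity

$$c_i(x+q)=(1-\alpha)c_i+\alpha^3\left\{d^TG_i\delta+\tfrac12\alpha\,\delta^TG_i\delta\right\}.\tag{3.3}$$

The expression in braces is $O(\|d\|^3)$. At $\bar x$ with $i=1$ it equals $r^3b(u)+O(r^4)>0$. Both theorems apply with $p=3$, which proves (b).

In case (c), put $Q=\frac12d^TGd=c_1(x+d)$ and $A=\nabla c_1^TG^{-1}\nabla c_1$. Then $\delta=-(Q/A)G^{-1}\nabla c_1$, and (3.3) becomes

$$c_1(x+q)=\left(1-\alpha+\alpha^3Q/A\right)c_1+\alpha^4Q^2/(2A).$$

Theorem 2.1 applies with $p=4$. So does Theorem 2.2, with $\theta=1-\alpha^2Q/A$, at every $\bar x\ne x^*$ near $x^*$ for which $c_1(\bar x)=0$. □

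Both test problems of [5], taken from [12,16], have a circle as the constraint and a multiple of the identity as $H$. They therefore belong to case (c).

All three exponents occur for convex problems in two variables. In the examples of Table 3.1, $x^*=0$, $\lambda^*=1$, and $H$ is either (2.1) or the constant matrix $H^*$. In the last two rows, $u=(1,0)^T$ gives $h(u)=(\frac14,\frac12)^T$ and $b(u)=\frac14$. In the last row $\tau(u)=-1$.

| Objective | Constraint | Exponent |
|---|---|---|
| $x_2$ | $\frac12x_1^2+\frac12x_2^2-x_2\le0$ | $1/3$ |
| $x_2+\frac12(x_1-x_2)^2$ | $\frac12x_1^2+\frac12x_2^2-x_2\le0$ | $1/2$ |
| $x_2+\frac12(x_1-x_2)^2$ | $\exp(-x_1)-1+x_1+\frac12x_2^2-x_2\le0$ | $1$ |

Table 3.1 Convex examples

The proofs of (a) and (b) use only the smoothness of $Y$ and the identity $C^TY=I$. They therefore also cover the unweighted projection $Y=C(C^TC)^{-1}$ of [4,10,13].

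The weighting can matter. Consider minimizing $x_2$ subject to $\frac12x^TGx-x_2\le0$, where $G$ is a positive definite $2\times2$ matrix with $G_{12}>0$. Coope's projection has exponent $\frac13$. The unweighted projection has $b((1,0)^T)=\frac12G_{11}G_{12}>0$, and so has exponent $\frac12$.

**Corollary 3.2**

Let $m\le n-2$, fix the first derivatives at $x^*$, and consider inequality problems for which $f$ and all the $c_i$ have positive definite Hessians at $x^*$. The arc (1.2) has exponent $1$ for an open dense set of values of the second and third derivatives at $x^*$.

**Proof:**

Condition (3.1) is open, so we need only show that it is dense. Take a nonzero $u\in\mathcal T$. Add $\varepsilon(u\nabla c_1^T+\nabla c_1u^T)$ to $G_1^*$, and adjust $\nabla^2f$ so that $H^*$ is unchanged. Then $h(u)$ is unchanged, while $b(u)$ changes by $-\frac12\varepsilon\|u\|^2u^TG_1^*u$. We may therefore assume that $b(u)\ne0$.

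Since $\dim\mathcal T\ge2$, there is a circle in $\mathcal T$ through $u$ with centre $0$. On it $b$ is a nonzero trigonometric polynomial with $b(-u)=-b(u)$. Thus $b$ changes sign at some pair of points $\pm u_0$.

A small change in the third derivatives makes $\tau(u_0)\ne0$. As $\tau$ is odd, we may assume that $\tau(u_0)<0$. A nearby point at which $b>0$ then satisfies (3.1). □

At the end of [5] it is suggested that δ be defined by a second SQP step from $x+d$. On one of the test problems this makes the exponent worse.

**Theorem 3.3**

Consider Powell's example, minimize $-x_1+10c(x)$ subject to $c(x)=x_1^2+x_2^2-1=0$, with $H=I$. If $q=\alpha d+\alpha^2\delta$, where δ solves QP$(x+d)$, then the exponent is $1$. The lower bound holds for all but countably many feasible $x^0$ near $x^*$.

**Proof:**

Since $x+d-x^*=O(\|d\|^2)$, we have $\delta=O(\|d\|^2)$ and $\delta^T\nabla c(x)=-c(x+d)+O(\|d\|^3)$. This gives (2.4) and hence the upper bound.

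Let $x=(\cos\phi,\sin\phi)^T$ and $i_1=(1,0)^T$. Solving the two subproblems gives

$$d=i_1-x\cos\phi,\qquad \delta=i_1-\frac{\cos\phi+\frac32\sin^2\phi}{1+\sin^2\phi}\,(x+d).$$

Hence $c(x+d)=\sin^2\phi$ and

$$c(x+q)=\alpha^2\left\{-(1-\alpha)\frac{\sin^2\phi\,(1-\cos\phi)^2}{1+\sin^2\phi}+\alpha^2\|\delta\|^2\right\}.$$

For small $\phi\ne0$ the expression in braces is nonzero at $\alpha=0$. For fixed $\alpha=\beta^j$ it is analytic in φ. It is not identically zero, because its first term is $O(\phi^6)$ while $\|\delta\|\ge|x^T\delta|\sim\frac12\phi^2$. So, outside a countable set of values of φ, no trial point is feasible, and Theorem 2.2 applies with $p=2$. □

## 4. Techniques Using Extra Information

We now ask what any choice of arc can achieve. In this section the constraints are equalities and $H$ is given by (2.1). Let $s\ge1$ and $J\ge0$ be integers.

Fix a problem with a regular solution $x^*$, and an open ball Ω near $x^*$ that contains a feasible point and whose closure excludes $x^*$. Let $\mathcal U$ be the set of problems obtained by adding smooth functions of compact support to $f$ and $c$, where the additions have $C^D$ norm less than $\varepsilon_0$. Any $D\ge s+1$ may be chosen. We take $\varepsilon_0$ so small that, for all these problems and throughout Ω, the matrix $C$ has full rank, $H$ is positive definite and $\|d\|$ is bounded away from zero.

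A *technique of type* $(s,J)$ computes $q(x,\alpha)$ for every problem in $\mathcal U$ and every $x\in\Omega$. It is deterministic, and it uses only $x$, $\alpha$ and the following data:

i) $H(x)$ and the derivatives of $f$ and $c$ at $x$ of orders $0,\dots,s$;

ii) the values and all derivatives of $f$ and $c$ at a bounded number of *remote* points, whose distance from $x$ is at least some fixed $\eta>0$;

iii) the values of $f$ and $c$ at no more than $J$ further points, which may lie anywhere.

All the points may be chosen adaptively and may depend on α. We require that $q=\alpha d+O(\alpha^2)$ and that $q\ne0$ for $\alpha>0$. We also require that, on each finite dimensional affine family of problems in $\mathcal U$, $q$ is a smooth function of $x$, of $\alpha\in[0,1]$ and of the parameters of the family.

The arc (1.2) is of type $(1,0)$, since $x+d$ is remote. So are smooth corrections formed from gradients at $x+d$, or from any fixed number of further SQP steps. Recomputing the projection at $x+\alpha d$ for each trial steplength is of type $(1,1)$.

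**Theorem 4.1**

Let $m\ge2J$. For every technique of type $(s,J)$ there are a problem in $\mathcal U$ and a feasible starting point in Ω, both independent of μ, such that for all large μ

$$N\ge\gamma\,\mu^{1/(s(J+1))}.$$

We first bound the order of contact. The proof makes each evaluation of type (iii) equivalent to one product of an unknown matrix with a vector. The matrix is then chosen by an orthogonality argument of the kind used for linear equations in [3,14]. Bounding an order by exhibiting indistinguishable functions is also classical; see [11].

**Lemma 4.2**

Let $p$ be the least order of the zero of $c(x+q(x,\alpha))$ at $\alpha=0$, taken over all problems in $\mathcal U$ and all their feasible points $x\in\Omega$. If $m\ge2J$, then

$$2\le p\le p_0,\qquad\text{where } p_0=s(J+1)+1.$$

**Proof:**

The inequality $p\ge2$ follows from (2.2).

Let $\bar x\in\Omega$ be feasible for the original problem, with SQP step $d$ and multiplier estimate $\hat\lambda$. Let $t(y)$ be a smooth function that equals $d^T(y-\bar x)/\|d\|^2$ near $\bar x$ and has compact support in $\|y-\bar x\|<\eta$. Put $U(y)=(c(y),t(y))\in\mathbf R^{m+1}$. For an $m\times(m+1)$ matrix $M$, define

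$$c_M=c+t^sMU,\qquad f_M=f-t^s\hat\lambda^TMU.\tag{4.1}$$

Fix $\varepsilon>0$ so that these problems lie in $\mathcal U$ for $\|M\|<3\varepsilon$.

The perturbations are $O(\|y-\bar x\|^{s+1})$ and leave $f+\hat\lambda^Tc$ unchanged. So $\bar x$ remains feasible, and the step $d$ and the data (i), (ii) at $\bar x$ do not depend on $M$. An evaluation (iii) at $y$ depends on $M$ only through $MU(y)$.

Suppose that $p>p_0$, and let $q_M$ be the arc for problem (4.1). By smoothness,

$$\|c_M(\bar x+q_M(\bar x,\alpha))\|\le K\alpha^{p_0+1}\qquad\text{for all }\|M\|\le2\varepsilon.\tag{4.2}$$

We fix a small α and construct $M$ while the technique runs. Let $\Pi:\mathbf R^{m+1}\to\mathbf R^m$ delete the last coordinate. We maintain orthonormal vectors $u_1,\dots,u_j\in\mathbf R^{m+1}$ and orthonormal vectors $g_1,\dots,g_j\in\mathbf R^m$, with $Mu_i=\varepsilon g_i$. Initially $j=0$.

When an evaluation (iii) is requested at a point $y$ for which $U(y)$ is outside the span of the $u_i$, we obtain $u_{j+1}$ from $U(y)$ by orthogonalization. We then choose a unit vector $g_{j+1}$ orthogonal to

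$$\Pi u_1,\dots,\Pi u_{j+1},\ g_1,\dots,g_j.$$

This is possible because there are at most $2J-1<m$ of these vectors. In every case $MU(y)$ is now determined, and the request can be answered.

Eventually the technique returns a point $z=\bar x+q$, with $j\le J$. Write $U(z)=\sum_{i=1}^{j+1}a_iu_i$, where $u_{j+1}$ is a unit vector orthogonal to $u_1,\dots,u_j$. Take any unit vector $g\in\mathbf R^m$. We complete $M$ in two ways, by setting $M_\pm u_{j+1}=\pm\varepsilon g$ and $M_\pm=0$ on the remaining orthogonal complement.

Both matrices have norm at most $2\varepsilon$ and agree with all the answers given, so both produce the same point $z$. Since $q_M=\alpha d+O(\alpha^2)$ uniformly in $M$, we have $t(z)\ge\frac12\alpha$ and $\sigma=\varepsilon t(z)^s\le1$ for small α. Now

$$c_{M_\pm}(z)=\sum_{i\le j+1}a_i\Pi u_i+\sigma\sum_{i\le j}a_ig_i\pm\sigma a_{j+1}g.$$

Let $\omega$ be the larger of the norms of these two vectors. Their difference shows that $\sigma|a_{j+1}|\le\omega$. The scalar product of their mean with $g_i$ shows that

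$$\sigma|a_i|\le\omega+\sum_{l>i}|a_l|,\qquad i=1,\dots,j.$$

Thus $\omega+\sum_{l\ge i}|a_l|$ grows by a factor of at most $2/\sigma$ each time $i$ is reduced by one, from $j+2$ down to $1$. Therefore

$$t(z)\le\|U(z)\|\le\sum|a_l|\le(2/\sigma)^{J+1}\omega.$$

It follows that $\omega\ge\gamma\alpha^{p_0}$, with $\gamma$ independent of α. For small α this contradicts (4.2). □

**Proof of Theorem 4.1:**

Choose a problem in $\mathcal U$ and a feasible point $\bar x\in\Omega$ that attain the order $p$ of Lemma 4.2. After renumbering the constraints, there is an $\bar\alpha>0$ such that

$$\alpha^{-p}c_1(\bar x+q(\bar x,\alpha))\ne0,\qquad0\le\alpha\le\bar\alpha,\tag{4.3}$$

where the value at $\alpha=0$ is the limit. We must arrange that the finitely many trial points with $\alpha>\bar\alpha$ are also infeasible.

Consider adding $\xi\psi$ to $c_1$, where ξ is a scalar and ψ is smooth, has compact support and vanishes near $\bar x$. The point $\bar x$ stays feasible. Because $p$ is minimal, the quotient in (4.3) is continuous in $(\xi,\alpha)$. So for small ξ the problem stays in $\mathcal U$, condition (4.3) persists, and infeasible trial points stay infeasible. We call such a change *admissible*. At most one admissible change is needed to make $\bar x+d$ infeasible.

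Now fix a steplength $\beta^j>\bar\alpha$. List, in order, the points at which the technique requests data, followed by the trial point that it returns. Take the first feasible point of the list other than $\bar x$, if there is one. Make an admissible change in which ψ is nonzero at this point and vanishes near all the earlier points.

The earlier data are unchanged, so the technique still reaches the same point, which is now infeasible. The list has bounded length, so after finitely many repetitions it contains no feasible point other than $\bar x$. Since $q\ne0$, the trial point is then infeasible. We treat each $\beta^j>\bar\alpha$ in this way.

For the resulting problem, every trial point from $\bar x$ is infeasible. By the minimality of $p$, we have $c_1(x+q)=\alpha^pE(x,\alpha)$ for feasible $x\in\Omega$, with $E$ continuous. By (4.3), $E(\bar x,0)\ne0$. Theorem 2.2 gives $N\ge\gamma\mu^{1/(p-1)}$, and $p-1\le s(J+1)$. □

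The bound is attained by repeating the projection. Repeated corrections are familiar in practice [17], but here they must be made at each trial steplength.

**Theorem 4.3**

For each $s\ge1$ and $J\ge0$ there is a technique of type $(s,J)$ such that, for every problem with a regular solution, every $x^0$ near that solution and all large μ,

$$N\le K\mu^{1/(s(J+1))}.$$

**Proof:**

For $(s,J)=(1,0)$ we use Theorem 3.1(a). Otherwise $p_0=s(J+1)+1\ge3$. Let $\tilde c(z)$ be the Taylor polynomial of degree $s$ of $z\mapsto c(x+z)$, and put $\zeta=\alpha\|d\|$. Starting from $z_1=\alpha d$, compute

$$z_{i+1}=z_i-Y\left[\tilde c(z_i)-(1-\alpha)c(x)\right],\qquad i=1,\dots,s-1.$$

The residual in brackets is initially $O(\zeta^2)$. Each step multiplies it by $O(\zeta)$, because $\tilde c'(z)Y=I+O(\zeta)$ when $z=O(\zeta)$. Thus $q_0=z_s$ satisfies

$$c(x+q_0)-(1-\alpha)c(x)=O(\zeta^{s+1}).$$

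Next compute

$$q_{j+1}=q_j-Y\left[\tilde c'(q_0)Y\right]^{-1}\left[c(x+q_j)-(1-\alpha)c(x)\right],\qquad j=0,\dots,J-1.$$

Within $O(\zeta^{s+1})$ of $x+q_0$, the Jacobian of $c$ is $\tilde c'(q_0)+O(\zeta^s)$. Each of these steps therefore multiplies the residual by $O(\zeta^s)$.

Near the solution, the arc $q=q_J$ is a smooth function of the permitted data, and

$$q=\alpha d+O(\zeta^2),\qquad c(x+q)=(1-\alpha)c(x)+O(\zeta^{p_0}).$$

Theorem 2.1 applies with $p=p_0$. □

## 5. Concluding Remarks

For equality constraints, the worst case effect of a large penalty parameter depends on where the extra information is gathered. Within the class of section 4, no bounded amount of work at $x+d$ improves on growth proportional to μ. One constraint evaluation at $x+\alpha d$ for each trial steplength gives $\mu^{1/2}$, and two evaluations give $\mu^{1/3}$. These statements concern orders of growth. The constants may be small, so remote information can still be useful for moderate μ.

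Theorem 4.1 does not extend to inequalities, because the arc can then be bent into the interior, as Panier and Tits [15] do. Suppose that $\|d\|^{5/2}$ is added to each component of $c(x+d)$ in (1.2). Then $x+d+\delta$ is feasible for $x$ near $x^*$, and (2.7) holds at $\alpha=1$ with error $O(\|d\|^{5/2})$. Hence $N=0$ for all large μ in a fixed neighbourhood of $x^*$. This small change removes the slow progress found on convex problems in section 3.

In case (E), the proof of Theorem 2.2 needs only that each iterate is a trial point with $P(x^k)\le P(x^0)$. Theorem 4.1 therefore also covers nonmonotone searches that keep this inequality. It does not cover the watchdog technique [2], which may leave the initial level set. Nor does it cover variable metric matrices, other uses of memory, or arcs that depend on μ. Values taken from refused trial points count as data of type (ii) or (iii). We have not determined the best exponent when $m<2J$.
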